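# High-Dimensional MVDR Beamforming: An Elementary Proof of the Spiked-Model Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, McKay and Couillet derived a uniform deterministic equivalent for the output power of eigenvalue-shrinkage MVDR beamformers, together with optimal weights and consistent estimators of them. Their proof imports the spectral theory of spiked covariance matrices and adds a covering argument. We give a short proof that needs neither. A known band reduction separates the spikes, after which each leading sample eigenvector is, up to a small error and a rescaling of one coordinate, a geometric sequence. We assume complex Gaussian data, proportionally growing array size $N$ and sample size, and a fixed number of bounded spikes above the phase transition. The spikes may vary with $N$ if their gaps are much larger than $\sqrt{\log N/N}$, a condition that is sharp up to the logarithm. For the results on the weights, the spikes stay away from the transition. The closed-form weights are optimal without constraints, and hence over the admissible range whenever they lie in it.**

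***Index Terms*—MVDR beamforming, spiked covariance model, band reduction, random matrix theory.**

## I. INTRODUCTION

The minimum variance distortionless response (MVDR) beamformer [1] depends on the inverse covariance matrix of the array output. When snapshots are not much more numerous than sensors, inverting the sample covariance matrix (SCM) performs poorly. Yang, McKay and Couillet [2] proposed to keep the leading sample eigenvectors and optimize the weight given to each. Their main theorem approximates the resulting output power by an explicit deterministic function, uniformly in the weights. Two companion theorems minimize this function and estimate the minimizer.

The existing proof has two layers. The first is quoted from the literature and gives the limits of the leading sample eigenvalues and eigenvectors [3]–[8]. Its standard derivations combine the Marčenko–Pastur law, convergence of the largest noise eigenvalue, concentration of quadratic forms in the resolvent, and an analysis of the equation that locates the outliers. The second layer is a covering argument in the weights. That layer is easily shortened, but doing so leaves the real difficulty in the first.

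In this paper we prove all three theorems from first principles, under the form of the assumptions given in Section III-A. The only probabilistic tools are the unitary invariance of Gaussian vectors, a Chernoff bound and the Borel–Cantelli lemma. We write down one approximate eigenvector per spike, and the min–max principle shows that there is no room for other outliers. The eigenvalue limits, the overlaps and the vanishing of all cross terms are then read from these vectors. No limiting spectral law, resolvent or covering is used.

Several ingredients are due to others. The band reduction is that of Bloemendal and Virág [9, Sec. 2.2], who used it to study fluctuations near the phase transition. It extends the bidiagonal models of [10]–[12], and bounding the norm through the entries of such a model goes back to Silverstein [11]. The closest earlier argument is in the notes of Holcomb and Virág [13], where the transition of the top eigenvalue under a rank-one perturbation of the Gaussian orthogonal ensemble is derived from the tridiagonal model. We take from there the idea of reading an outlier off a half-line operator with constant coefficients. Related operators are used for spike detection in [14]. Passing from a small residual to an eigenvector is the simplest case of the Davis–Kahan argument [15], and the Cauchy–Schwarz inequality is also the optimization tool in [2].

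The spectral limits that we recover are known, with finer estimates available in [16]. Our contribution is the short route to them, for any fixed number of spikes and including the eigenvectors, and from them to the theorems of [2].

## II. BACKGROUND

### A. Signal model and spiked covariance

An array of $N$ sensors records $n$ independent snapshots $\mathbf x(1),\dots,\mathbf x(n)\sim\mathcal{CN}(\mathbf 0,\mathbf C_N)$, where

$$\mathbf C_N=\sigma^2\mathbf I+\sum_{i=1}^m p_i\,\mathbf a(\theta_i)\mathbf a^H(\theta_i)=\sigma^2\Big(\mathbf I+\sum_{i=1}^m t_i\mathbf v_i\mathbf v_i^H\Big).$$

The steering vectors $\mathbf a(\theta_i)$ have unit norm, the powers $p_i$ are positive, and the $\mathbf v_i$ are orthonormal. Powers and directions may depend on $N$, and so may the spikes $t_i$. The steering vector of interest, $\mathbf a=\mathbf a(\theta_1)$, lies in the span of $\mathbf v_1,\dots,\mathbf v_m$. Hence the numbers $k_i=|\mathbf v_i^H\mathbf a|^2$ sum to one.

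### B. Sample-based beamformer

Let $\lambda_1\ge\dots\ge\lambda_N$ and $\mathbf u_1,\dots,\mathbf u_N$ be the eigenvalues and orthonormal eigenvectors of the SCM $\mathbf S_N=\frac1n\sum_j\mathbf x(j)\mathbf x^H(j)$. Fix $0<\xi<1$ and $q>0$, and put $\mathcal L=[-1+\xi,q]$. For $\mathbf w\in\mathcal L^m$, the beamformer of [2] is $\mathbf g/(\mathbf a^H\mathbf g)$, where

$$\mathbf g=\Big(\mathbf I+\sum_{i=1}^m w_i\mathbf u_i\mathbf u_i^H\Big)\mathbf a .$$

Its output power, divided by $\sigma^2$, is

$$\rho(\mathbf w)=\frac{\|\mathbf g\|^2+\sum_{j=1}^m t_j|\mathbf v_j^H\mathbf g|^2}{(\mathbf a^H\mathbf g)^2}.\tag{1}$$

## III. ANALYSIS OF THE OPTIMIZED BEAMFORMER

### A. Assumptions and approach

Define

$$\varepsilon_N=\sqrt{\frac{\log N}{N}},\qquad \gamma_N=\min\{1,\ t_1-t_2,\ \dots,\ t_{m-1}-t_m\},\qquad \eta_N=\frac{\varepsilon_N}{\gamma_N}.$$

**Assumption 1.**

- a) The number $m$ is fixed, and $c_N=N/n\to c\in(0,\infty)$ as $N\to\infty$.
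- b) For all large $N$, $t_1>\dots>t_m>\sqrt c$. Moreover, $t_1$ is bounded and $\eta_N\to0$.
- c) $\liminf t_m>\sqrt c$.

**Remark 1.** Distinct spikes above $\sqrt c$ that are fixed, or that converge to distinct finite limits above $\sqrt c$, satisfy b) and c). In [2], the spikes may vary with $N$ and no uniformity is stated, but some is required. Boundedness of $t_1$ is used there through the Lipschitz constants of the covering argument. Section III-D shows that neither the gap condition nor c) can simply be deleted. The main theorem does not need c).

The proof proceeds as follows:

1. We rotate the data into a band matrix whose leading entries are nearly constant along diagonals.
2. We exhibit $m$ approximate eigenvectors, and identify them with $\mathbf u_1,\dots,\mathbf u_m$ by counting eigenvalues.
3. We substitute these vectors into (1).

Below, $O(\cdot)$ denotes a bound that holds almost surely for all large $N$, with a constant independent of $N$ and of $\mathbf w\in\mathcal L^m$. For vectors it refers to the Euclidean norm.

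### B. Deterministic equivalent and optimal weights

Put $s_i=\dfrac{1-c_N/t_i^2}{1+c_N/t_i}$ and

$$\bar\rho(\mathbf w)=\frac{1+\sum_i t_ik_i+2\sum_i s_ik_i(1+t_i)w_i+\sum_i s_ik_i(1+t_is_i)w_i^2}{\big(1+\sum_i s_ik_iw_i\big)^2}.\tag{2}$$

This is the function in [2, Eq. (14)], written in coordinates.

**Theorem 1.** *[Deterministic equivalent] Under Assumptions 1.a and 1.b,*

$$\sup_{\mathbf w\in\mathcal L^m}|\rho(\mathbf w)-\bar\rho(\mathbf w)|\xrightarrow{\text{a.s.}}0 .$$

*If Assumption 1.c also holds, the supremum is $O(\eta_N)$.*

*Proof:* See Appendix A. The boundary case in which Assumption 1.c fails is treated in Appendix D.

**Theorem 2.** *[Optimal weights] Suppose that $t_m>\sqrt{c_N}$, as is true for large $N$ under Assumption 1. Define*

$$\bar w_i^*=\frac{t_i+c_N}{t_i^2+t_i}(\psi-t_i),\qquad \psi=\frac{\sum_j k_j/t_j}{\sum_j k_j/t_j^2}.\tag{3}$$

*Then $\bar{\mathbf w}^*$ minimizes $\bar\rho$ over all $\mathbf w\in\mathbb R^m$ at which the denominator of (2) is nonzero. The minimizer is unique in every coordinate with $k_i>0$. In particular, $\bar{\mathbf w}^*$ minimizes $\bar\rho$ over $\mathcal L^m$ whenever it belongs to $\mathcal L^m$.*

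*Proof:* See Appendix B.

**Remark 2.** Membership in $\mathcal L^m$ is taken for granted in [2]. We have $t_m\le\psi\le t_1$ and

$$1+\bar w_i^*=\frac{t_i(1+\psi-c_N)+c_N\psi}{t_i(1+t_i)}.$$

Under Assumption 1, membership therefore holds for a fixed small $\xi$ and a fixed large $q$ provided $c_N\le1+t_m$. This covers all $c_N\le2$. It can fail otherwise: $c_N=9$, $(t_1,t_2)=(100,4)$ and $k_1=k_2=1/2$ give $\bar w_1^*\approx-1.03$. The last sentence of Theorem 2 is thus a necessary correction to the original statement.

### C. Estimated optimal weights

With $\ell_i=\lambda_i/\sigma^2$, define

$$\hat t_i=\frac{\ell_i+1-c_N+\sqrt{(\ell_i+1-c_N)^2-4\ell_i}}{2}-1,\qquad \hat k_i=\frac{1+c_N/\hat t_i}{1-c_N/\hat t_i^{\,2}}\,|\mathbf u_i^H\mathbf a|^2 .$$

Let $\hat{\mathbf w}^*$ be given by (3) with $\hat t_i,\hat k_i$ in place of $t_i,k_i$.

**Theorem 3.** *[Estimated optimal weights] Under Assumption 1, almost surely, $\lambda_m>\sigma^2(1+\sqrt{c_N})^2$ for all large $N$, and $\hat w_i^*-\bar w_i^*=O(\eta_N)\to0$ for $i=1,\dots,m$.*

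*Proof:* See Appendix C.

### D. Scenarios with merging or near-critical spikes

This subsection concerns the assumptions only, and is not used in the proofs.

The gap condition is sharp up to the factor $\sqrt{\log N}$. Take $m=2$, orthogonal steering vectors, a fixed $t>\sqrt c$, and $0<h_N=o(N^{-1/2})$. Compare the two models with powers $\sigma^2(t+h_N,t)$ and $\sigma^2(t,t+h_N)$. The Kullback–Leibler divergence between their sample laws is

$$\frac{n h_N^2}{(1+t)(1+t+h_N)}\to0,$$

so their total variation distance tends to zero. On the same data, their values of $\rho$ differ by $O(h_N)$. However, $(k_1,k_2)$ is $(1,0)$ in the first model and $(0,1)$ in the second. At $\mathbf w=(q,0)$, their values of $\bar\rho$ differ by $s_1(1-s_1)q^2/(1+s_1q)^2+o(1)$, which does not vanish. The conclusion of Theorem 1 must therefore fail for at least one of them.

Theorem 3 needs some margin above $\sqrt c$. For $m=1$, $c_N=c\le1$ and $t_1=\sqrt c$, the probability that $\lambda_1\le\sigma^2(1+\sqrt c)^2$ has a positive limit [3, Theorem 1.1]. By the same total variation argument, this remains true for $t_1=\sqrt c+1/N$.

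## IV. CONCLUSION

For Gaussian data with bounded, sufficiently separated spikes above the phase transition, the analysis of the spiked-model MVDR beamformer reduces to a band reduction and a geometric series. The threshold $t_i>\sqrt c$ appears as the condition for that series to converge, and the overlap $s_i$ comes from its normalization. The method relies on unitary invariance, so it does not extend as it stands beyond the Gaussian model of [2].

## APPENDIX A
## PROOF OF THEOREM 1

Here we work under all of Assumption 1. Write $b=\sqrt{c_N}$. Let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis of $\ell^2$, and let

$$\boldsymbol\Sigma=\operatorname{diag}(1+t_1,\dots,1+t_m,1,1,\dots).$$

Finite vectors and matrices are padded with zeros when viewed in $\ell^2$. For $i\le m$ and $0<r<1$, define the geometric vector

$$\mathbf y_i(r)=\mathbf e_i+r\,\mathbf e_{i+m}+r^2\mathbf e_{i+2m}+\cdots .$$

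### A. Band reduction

**Lemma 1.** *Under Assumption 1.a, there is a random orthonormal basis of $\mathbb C^N$, beginning with $\mathbf v_1,\dots,\mathbf v_m$, in which $\mathbf S_N/\sigma^2$ has the matrix $\mathbf H=\boldsymbol\Sigma^{1/2}\mathbf R\mathbf R^H\boldsymbol\Sigma^{1/2}$, where*

$$\|\mathbf R\|\le1+b+O(\varepsilon_N).\tag{4}$$

*Moreover, for $\mathbf y=\mathbf y_i(r)$, uniformly for $r$ bounded away from $1$,*

$$\mathbf R\mathbf R^H\mathbf y=(1+br)\Big[\Big(1+\frac br\Big)\mathbf y-\frac br\,\mathbf e_i\Big]+O(\varepsilon_N).\tag{5}$$

*Proof:* Complete $\mathbf v_1,\dots,\mathbf v_m$ to a deterministic orthonormal basis. In it, the data matrix is $\sigma\boldsymbol\Sigma^{1/2}\mathbf G$, where $\mathbf G$ is $N\times n$ with independent $\mathcal{CN}(0,1)$ entries. For $l=1,\dots,\min(N,n)$ in turn, apply two unitary rotations to $\mathbf G$:

- Rotate columns $l,\dots,n$ so that the part of row $l$ in these columns becomes $(\text{its norm},0,\dots,0)$.
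- If $l+m\le N$, rotate rows $l+m,\dots,N$ so that the part of column $l$ in these rows becomes $(\text{its norm},0,\dots,0)^T$.

Each rotation is determined by one row or column of the remaining block, and is independent of the rest of that block. By unitary invariance, the rest remains standard Gaussian. Later rotations do not alter row $l$ or column $l$.

Call the final matrix $\sqrt n\,\mathbf R$. The column rotations cancel in $\mathbf R\mathbf R^H$. The row rotations fix the first $m$ coordinates and so commute with $\boldsymbol\Sigma$. This gives the required basis.

By construction, $R_{jl}=0$ unless $l\le j\le l+m$ and $l\le\min(N,n)$. Let $\chi_d$ denote the norm of a standard Gaussian vector in $\mathbb C^d$, with $\chi_d=0$ for $d\le0$. For $l\le\min(N,n)$,

$$\sqrt n\,R_{ll}\sim\chi_{n-l+1},\qquad \sqrt n\,R_{l+m,l}\sim\chi_{N-m-l+1},$$

and the entries of $\sqrt n\,\mathbf R$ between these two have modulus distributed as $\chi_1$, or are zero.

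The Chernoff bound for the gamma variable $\chi_d^2$ shows that the tail of $\chi_d$ beyond $x\sqrt d$, on either side of $\sqrt d$, has probability at most $e^{-d(x^2-1-2\log x)}\le e^{-d(x-1)^2}$. Hence

$$\Pr\big(|\chi_d-\sqrt d|>2\sqrt{\log N}\big)\le2N^{-4}.$$

There are at most $(m+1)N$ nonzero entries. By the Borel–Cantelli lemma, uniformly in $l\le\min(N,n)$,

$$R_{ll}=\sqrt{1-\tfrac{l-1}{n}}+O(\varepsilon_N),\qquad R_{l+m,l}=b\sqrt{\big(1-\tfrac{l+m-1}{N}\big)_+}+O(\varepsilon_N),\tag{6}$$

and all other entries are $O(\varepsilon_N)$. A matrix supported on one diagonal has norm equal to the largest modulus of its entries. Summing over the $m+1$ diagonals proves (4).

Now let $\mathbf L=\mathbf I+b\mathbf Z$, where $\mathbf Z\mathbf e_l=\mathbf e_{l+m}$. Since $\mathbf Z^H\mathbf y=r\mathbf y$ and $\mathbf Z\mathbf y=(\mathbf y-\mathbf e_i)/r$, the main term of (5) is exactly $\mathbf L\mathbf L^H\mathbf y$.

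By (6), $R_{jl}-L_{jl}=O(\varepsilon_N+l/N)=O(l\varepsilon_N)$. This also holds for $l>\min(N,n)$, where $R_{jl}=0$ and $l/N$ is bounded below. The matrix $\mathbf R-\mathbf L$ has $m+1$ diagonals, so its $l$-th row and its $l$-th column have norm $O(l\varepsilon_N)$. Since $\sum_l l\,|y_l|$ is bounded, both $(\mathbf R-\mathbf L)\mathbf y$ and $(\mathbf R-\mathbf L)^H\mathbf y$ are $O(\varepsilon_N)$. Therefore

$$(\mathbf R\mathbf R^H-\mathbf L\mathbf L^H)\mathbf y=\mathbf R(\mathbf R-\mathbf L)^H\mathbf y+(1+br)(\mathbf R-\mathbf L)\mathbf y=O(\varepsilon_N).\qquad\blacksquare$$

The rest of the argument is deterministic, and uses only (4) and (5).

### B. The leading eigenvalues and eigenvectors

Put $\mu(t)=(1+t)(1+c_N/t)$, and recall that $\ell_i=\lambda_i/\sigma^2$.

**Lemma 2.** *Under Assumption 1, for $i,j,l\le m$,*

$$\ell_i=\mu(t_i)+O(\varepsilon_N),\qquad \mathbf v_j^H\mathbf u_i\mathbf u_i^H\mathbf v_l=s_i\delta_{ij}\delta_{il}+O(\eta_N).\tag{7}$$

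*Proof:* Take $r=b/t_i$, which is bounded away from $1$, and $\mathbf y=\mathbf y_i(r)$. The main term of (5) becomes

$$\Big(1+\frac{c_N}{t_i}\Big)\big[(1+t_i)\mathbf y-t_i\mathbf e_i\big]=\mu(t_i)\,\boldsymbol\Sigma^{-1}\mathbf y .$$

Multiplying (5) by $\boldsymbol\Sigma^{1/2}$ shows that $\boldsymbol\Sigma^{-1/2}\mathbf y$ is an approximate eigenvector of $\mathbf H$. Its $i$-th coordinate is $(1+t_i)^{-1/2}$, and its squared norm is

$$\frac1{1-r^2}-\frac{t_i}{1+t_i}=\frac{1}{(1+t_i)s_i}.$$

Normalizing gives a unit vector $\mathbf f_i$ with

$$(\mathbf H-\mu(t_i)\mathbf I)\,\mathbf f_i=O(\varepsilon_N),\qquad \mathbf e_j^H\mathbf f_i=\sqrt{s_i}\,\delta_{ij}\quad(j\le m).\tag{8}$$

In particular, $\mathbf H$ has an eigenvalue within $O(\varepsilon_N)$ of each $\mu(t_i)$.

We now count. Since $\mu(b)=(1+b)^2$ and $\mu'(t)=1-c_N/t^2$, the numbers

$$\mu(t_1)>\dots>\mu(t_m)>(1+b)^2$$

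are separated by at least a constant times $\gamma_N$, which is much larger than $\varepsilon_N$. If the first $m$ coordinates of $\mathbf z$ vanish, then $\mathbf z^H\mathbf H\mathbf z=\|\mathbf R^H\mathbf z\|^2$. The min–max principle and (4) give

$$\ell_{m+1}\le(1+b)^2+O(\varepsilon_N).$$

The $m$ eigenvalues found above are thus distinct and larger than $\ell_{m+1}$. They must be $\ell_1,\dots,\ell_m$, in this order.

It follows that every eigenvalue of $\mathbf H$ other than $\ell_i$ is at least a constant times $\gamma_N$ away from $\mu(t_i)$. Expanding (8) in eigenvectors, the component of $\mathbf f_i$ orthogonal to $\mathbf u_i$ is $O(\varepsilon_N/\gamma_N)$. Hence $\|\mathbf u_i\mathbf u_i^H-\mathbf f_i\mathbf f_i^H\|=O(\eta_N)$. In our basis $\mathbf v_j=\mathbf e_j$ for $j\le m$, so the second part of (8) completes the proof. $\blacksquare$

### C. Substitution

Since $\mathbf a$ is a unit vector in the span of the $\mathbf v_l$, (7) gives

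$$|\mathbf u_i^H\mathbf a|^2=s_ik_i+O(\eta_N),\qquad \mathbf v_j^H\mathbf u_i\mathbf u_i^H\mathbf a=s_i\delta_{ij}\,\mathbf v_j^H\mathbf a+O(\eta_N).\tag{9}$$

These errors do not involve $\mathbf w$, and $\mathbf w$ is bounded. Thus, uniformly on $\mathcal L^m$,

$$\begin{aligned}
\|\mathbf g\|^2&=1+\textstyle\sum_i s_ik_i(2w_i+w_i^2)+O(\eta_N),\\
|\mathbf v_j^H\mathbf g|^2&=k_j(1+s_jw_j)^2+O(\eta_N),\\
\mathbf a^H\mathbf g&=1+\textstyle\sum_i s_ik_iw_i+O(\eta_N).
\end{aligned}$$

Finally, $\mathbf a^H\mathbf g\ge\xi$, because $\mathbf I+\sum_iw_i\mathbf u_i\mathbf u_i^H\succeq\xi\mathbf I$. Inserting the three estimates into (1) yields (2), with a uniform error $O(\eta_N)$. $\blacksquare$

## APPENDIX B
## PROOF OF THEOREM 2

Let $D(\mathbf w)=1+\sum_is_ik_iw_i$. Since $0<s_i<1$, we may define $\boldsymbol\phi(\mathbf w)\in\mathbb R^{2m}$ by the coordinates

$$\sqrt{k_i(1+t_i)}\,(1+s_iw_i),\qquad \sqrt{k_is_i(1-s_i)}\,w_i,\qquad i=1,\dots,m .$$

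This vector is never zero. Using $\sum_ik_i=1$, we have $\bar\rho(\mathbf w)=\|\boldsymbol\phi(\mathbf w)\|^2/D(\mathbf w)^2$. Also,

$$\boldsymbol\phi(\bar{\mathbf w}^*)^T\boldsymbol\phi(\mathbf w)=\sum_ik_i(1+t_i)(1+s_i\bar w_i^*)+\sum_is_ik_iw_i\big[1+t_i+(1+t_is_i)\bar w_i^*\big].$$

Since $1+t_is_i=(t_i^2+t_i)/(t_i+c_N)$, each square bracket equals $1+\psi$. Since $(1+t_i)s_i\bar w_i^*=(1-c_N/t_i^2)(\psi-t_i)$, the first sum equals

$$1+\psi-c_N\sum_i\frac{k_i(\psi-t_i)}{t_i^2}=1+\psi,$$

by the definition of $\psi$. Therefore

$$\boldsymbol\phi(\bar{\mathbf w}^*)^T\boldsymbol\phi(\mathbf w)=(1+\psi)D(\mathbf w)\quad\text{for all }\mathbf w .$$

In particular, $D(\bar{\mathbf w}^*)>0$. The Cauchy–Schwarz inequality now gives

$$\bar\rho(\mathbf w)\ge\frac{(1+\psi)^2}{\|\boldsymbol\phi(\bar{\mathbf w}^*)\|^2},$$

with equality at $\mathbf w=\bar{\mathbf w}^*$.

Equality forces $\boldsymbol\phi(\mathbf w)=\alpha\,\boldsymbol\phi(\bar{\mathbf w}^*)$ for some $\alpha$. For each $i$ with $k_i>0$, this means $w_i=\alpha\bar w_i^*$ and $1+s_iw_i=\alpha(1+s_i\bar w_i^*)$. Hence $\alpha=1$ and $w_i=\bar w_i^*$. $\blacksquare$

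## APPENDIX C
## PROOF OF THEOREM 3

The difference $\mu(t_i)-(1+b)^2=(t_i-b)^2/t_i$ is bounded away from zero, so the first claim follows from (7).

Solving the quadratic equation $\mu(t)=\ell_i$ shows that $\hat t_i$ is its unique solution in $(b,\infty)$. As $\mu'$ is bounded away from zero near $t_i$, (7) gives $\hat t_i=t_i+O(\varepsilon_N)$. As $s_i$ is bounded away from zero, (9) then gives $\hat k_i=k_i+O(\eta_N)$.

Finally, (3) is a rational function of the bounded quantities $t_j,k_j,c_N$. Its denominators are bounded away from zero, because $t_i>\sqrt c$ and $\sum_jk_j/t_j^2\ge1/t_1^2$. Hence $\hat w_i^*=\bar w_i^*+O(\eta_N)$. $\blacksquare$

## APPENDIX D
## THEOREM 1 WITHOUT ASSUMPTION 1.c

By Appendix A-C, it suffices to prove the second part of (7) with error $o(1)$. Fix a realization for which (4) and (5) hold. Passing to subsequences, we may assume that $t_i\to\tau_i$ for every $i$. Put $\beta=\sqrt c$, and let $m_1$ be the number of indices with $\tau_i>\beta$.

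*Eigenvalues.* For fixed $h>0$, replace each $t_i$ in $\boldsymbol\Sigma$ by $t_i+(m+1-i)h$, keeping $\mathbf R$ unchanged. The proof of Lemma 2 applies to these spikes. The nonzero eigenvalues of $\mathbf H$ are those of $\mathbf R^H\boldsymbol\Sigma\mathbf R$, so by Weyl's inequality the replacement moves each $\ell_i$ by at most $mh\|\mathbf R\|^2$. Letting $N\to\infty$ and then $h\to0$ gives

$$\ell_i\to(1+\tau_i)(1+c/\tau_i),\qquad i\le m .$$

In particular, $\ell_i\to(1+\beta)^2$ for $m_1<i\le m$. The proof of Lemma 2 therefore applies to the indices $i\le m_1$, with $\ell_{m_1+1}\le(1+\beta)^2+o(1)$ in place of the bound on $\ell_{m+1}$.

*Remaining eigenvectors.* For $m_1<i\le m$ we have $s_i\to0$, so we must show that $\mathbf v_j^H\mathbf u_i\to0$ for each $j\le m$. The vector $\mathbf z=\boldsymbol\Sigma^{1/2}\mathbf u_i$ satisfies $\mathbf R\mathbf R^H\mathbf z=\ell_i\boldsymbol\Sigma^{-1}\mathbf z$. Take the inner product with $\mathbf y=\mathbf y_j(r)$, for fixed $r$, and use (5) and $\ell_i\to(1+\beta)^2$. This gives

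$$\frac{\beta(1-r)^2}{r}\,\mathbf y^H\mathbf z=\left[\frac{\beta(1-r)}{r}-\frac{(1+\beta)(\tau_j-\beta)}{1+\tau_j}\right]z_j+o(1).$$

For $r$ close to $1$, the bracket has modulus at least $\beta(1-r)/r$, whether $\tau_j=\beta$ or $\tau_j>\beta$. Since $\|\mathbf y\|^2\le1/(1-r)$ and $\|\mathbf z\|^2\le1+t_1$, we obtain

$$\limsup|z_j|\le\sqrt{(1-r)(1+\tau_1)} .$$

Letting $r\to1$ gives $|\mathbf v_j^H\mathbf u_i|\le|z_j|\to0$. $\blacksquare$

## REFERENCES

[1] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, pp. 1408–1418, 1969.

[2] L. Yang, M. R. McKay, and R. Couillet, "High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models," *IEEE Trans. Signal Process.*, vol. 66, no. 7, pp. 1933–1947, 2018.

[3] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, no. 5, pp. 1643–1697, 2005.

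[4] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivar. Anal.*, vol. 97, no. 6, pp. 1382–1408, 2006.

[5] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statistica Sinica*, vol. 17, no. 4, pp. 1617–1642, 2007.

[6] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, no. 1, pp. 494–521, 2011.

[7] R. Couillet and M. Debbah, *Random Matrix Methods for Wireless Communications*. Cambridge Univ. Press, 2011.

[8] I. M. Johnstone and J. Yang, "Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data," arXiv:1810.10427, 2018.

[9] A. Bloemendal and B. Virág, "Limits of spiked random matrices II," *Ann. Probab.*, vol. 44, no. 4, pp. 2726–2769, 2016.

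[10] H. F. Trotter, "Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö," *Adv. Math.*, vol. 54, no. 1, pp. 67–82, 1984.

[11] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, vol. 13, no. 4, pp. 1364–1368, 1985.

[12] I. Dumitriu and A. Edelman, "Matrix models for beta ensembles," *J. Math. Phys.*, vol. 43, no. 11, pp. 5830–5847, 2002.

[13] D. Holcomb and B. Virág, "A short introduction to operator limits of random matrices," lecture notes, PCMI Summer Session on Random Matrices, 2017.

[14] C. Abi Younes, X. Ding, and T. Trogdon, "A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices," arXiv:2504.03066, 2025.

[15] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, no. 1, pp. 1–46, 1970.

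[16] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Relat. Fields*, vol. 164, pp. 459–552, 2016.
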